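\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Plane sets which are numerical ranges of linear pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which compact plane sets with connected complement are numerical ranges of linear pencils $\lambda A-B$ of bounded operators on a (possibly nonseparable) Hilbert space or, equivalently, Hausdorff limits of numerical ranges of matrix pencils. For a closed Jordan domain the answer is that the total conformal angle of its boundary is at most $2\pi$. If the boundary is a nonsingular oval of a real algebraic curve and the inequality is strict, then the domain is exactly the numerical range of a matrix pencil.

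We also show that every compact domain bounded by nonsingular ovals of a real algebraic curve is the numerical range of a matrix polynomial of some degree.
\end{abstract}

\maketitle

\section{Introduction}

We write $\mathcal H(N)$ for the real space of Hermitian $N\times N$ matrices and $\widehat\CC$ for the Riemann sphere. Every square matrix is $T=\re T+i\im T$ with $\re T$ and $\im T$ Hermitian. \emph{The numerical range} of a matrix polynomial $P(\lambda)=A_d\lambda^d+\dots+A_0$ is
$$W(P(\lambda))=\{z\in\CC:\ x^*P(z)x=0\text{ for some }x\neq0\}.$$
The same definition applies when the coefficients are bounded operators on a Hilbert space, which we do not assume to be separable. For $d=1$ we speak of \emph{a matrix pencil} or \emph{an operator pencil} $\lambda A-B$. The classical numerical range is $W(T)=W(\lambda I-T)$, and $W(A,B)=\{(x^*Ax,x^*Bx):x^*x=1\}$ is \emph{the joint numerical range}. A vector $x\ne0$ with $x^*A_jx=0$ for all $j$ is \emph{a common isotropic vector}.

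For a single operator the possible shapes are known. By the Toeplitz--Hausdorff theorem $W(T)$ is convex, and every nonempty compact convex set is the numerical range of a diagonal operator. Kippenhahn \cite{Kip} asked which sets come from matrices. Helton and Spitkovsky \cite{HS}, building on \cite{HV,Hen}, showed that these are the translates of polars of rigidly convex sets.

The numerical range of a matrix polynomial encloses its eigenvalues, and its geometry has been studied since the work of Li and Rodman \cite{LR} (see e.g.\ \cite{MP,NP}). For pencils it is also called the ratio field of values, and it need not be convex. Its connectedness, simple connectedness and special cases of convexity are treated in \cite{Psa,EJLS,RS}, and the $2\times2$ case in \cite{CN}. Koval and Pagacz \cite{KP} proved that a matrix pencil has numerical range $\CC$ exactly when $0$ lies in the convex hull of $W(A,B)$. They also completed the list of shapes for Hermitian $A$ and $B$. As far as we know, no description of the possible shapes has been given for general $A$ and $B$.

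Our aim is to find the property which replaces convexity for pencils, and to prove that it is both necessary and sufficient. We work with compact sets. For matrices this loses nothing beyond the case settled in \cite{KP}: if $z_0\notin W(\lambda A-B)$, then the substitution $\lambda\mapsto z_0+1/\lambda$ leads to the pencil $\lambda(z_0A-B)+A$, whose numerical range is nonempty and compact.

In Section \ref{compact} we consider compact sets with connected complement. Such a set is the numerical range of an operator pencil if and only if it is connected and \emph{convex in the mean} (Theorem \ref{mean}). The same condition describes the limits of numerical ranges of matrix pencils.

Section \ref{jordan} contains the main result. To a closed Jordan domain $X$ we attach the total conformal angle $V(X)$ of its boundary, which vanishes for discs. Theorem \ref{main} says that $X$ is the numerical range of an operator pencil if and only if
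$$V(X)\leq2\pi.$$
No regularity of the boundary is assumed. As consequences we bound the perimeter of such a domain by a universal multiple of its diameter, and we show that the only polygons which occur are the convex ones.

In Section \ref{algebraic} we return to finite matrices. If $\partial X$ is a nonsingular algebraic oval and $V(X)<2\pi$, then $X$ is exactly the numerical range of a matrix pencil (Theorem \ref{matrix}). So for these domains, off the threshold $V(X)=2\pi$, Kippenhahn's question for pencils is decided by $V(X)$ alone, and rigid convexity has no counterpart.

Finally, in Section \ref{poly} we show that every compact domain bounded by nonsingular ovals of an algebraic curve occurs once the degree is unrestricted.

\section{Linear pencils with a compact numerical range}\label{compact}

We begin with known facts (cf.\ \cite{Psa,RS,KP}) and include their short proof.

\begin{lemma}\label{lift}
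Let $A,B$ be matrices such that $X=W(\lambda A-B)$ is nonempty and bounded, and let $K$ be the convex hull of $W(A,B)$. Then $u\neq0$ for all $(u,v)\in K$, and $X=\{v/u:(u,v)\in K\}$. The set $X$ is compact, and both $X$ and $\CC\setminus X$ are connected.
\end{lemma}

\begin{proof}
By the Toeplitz--Hausdorff theorem, the numerical range of the matrix $zA-B$ is $\{zu-v:(u,v)\in K\}$. So $z\in X$ if and only if $zu=v$ for some $(u,v)\in K$. In particular $0\notin K$. The continuous map $v/u\colon K\to\widehat\CC$ has image $X$ or $X\cup\{\infty\}$. The image is connected, so it is $X$.

Separating $0$ from the numerical range of a matrix, we see that $\widehat\CC\setminus X$ is the image of the convex set $\{(\alpha,\beta)\in\CC^2:\re(\alpha A-\beta B)>0\}$ under the map $\alpha/\beta$. Hence this open set is connected, and so is $\CC\setminus X$.
\end{proof}

Let $X\subset\CC$ be compact and connected, with connected complement. Given $w\in\CC\setminus X$, cut the plane along an arc from $w$ to $\infty$ which misses $X$, and let $\alpha_w$ be a continuous branch of $\arg(\,\cdot-w)$ on the cut plane. Put
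$$\angle(z,z';w)=\alpha_w(z')-\alpha_w(z),\qquad z,z'\in X.$$
This is the angle through which an observer at $w$ turns while following a point moving in $X$ from $z$ to $z'$. It does not depend on the cut, because $X$ is connected. As a function of $w$ it is a continuous branch of $\arg\frac{z'-w}{z-w}$ which tends to $0$ at $\infty$. Thus it is harmonic on $\widehat\CC\setminus X$, and it is nonconstant if $z\neq z'$.

For a convex set all these angles are less than $\pi$. We call $X$ \emph{convex in the mean} if
\begin{equation}\label{cyc}
\frac1n\sum_{j=1}^n\angle(z_j,z_{j+1};w_j)\leq\pi
\end{equation}
for all $n\geq1$, $z_1,\dots,z_n\in X$ and $w_1,\dots,w_n\in\CC\setminus X$, where $z_{n+1}=z_1$.

The next lemma is Rockafellar's argument on cyclic monotonicity \cite{Roc}.

\begin{lemma}\label{potential}
Consider a strongly connected directed graph, possibly infinite and with multiple edges, whose edges carry real weights. If every closed walk has total weight at most $0$, then there is a real function $a$ on the vertices such that every edge from $x$ to $x'$ has weight at most $a(x')-a(x)$.
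\end{lemma}

\begin{proof}
Fix a vertex $x_0$ and let $a(x)$ be the supremum of the weights of walks from $x_0$ to $x$. It is finite, since all these walks can be closed by one fixed walk from $x$ to $x_0$. Appending an edge gives the inequality.
\end{proof}

\begin{theorem}\label{mean}
For a nonempty compact set $X\subset\CC$ with connected complement the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $X$ is the numerical range of an operator pencil;
\item $X$ is a limit, in the Hausdorff metric, of numerical ranges of matrix pencils;
\item $X$ is connected and convex in the mean.
\end{enumerate}
\end{theorem}

\begin{proof}
(a $\Rightarrow$ b) Take a dense sequence $z_j$ in $X$ and vectors $x_j\neq0$ with $x_j^*(z_jA-B)x_j=0$. The compression of the pencil to the span of $x_1,\dots,x_m$ has numerical range between $\{z_1,\dots,z_m\}$ and $X$.

(b $\Rightarrow$ c) Let $X_m\to X$, and let $K_m$ correspond to $X_m$ as in Lemma \ref{lift}. The set $X$ is connected as a limit of connected sets. Fix points $z_j,w_j$ and cuts defining $\alpha_{w_j}$. For large $m$ the set $X_m$ misses all the cuts. Choose $(u_j,v_j)\in K_m$ so that $v_j/u_j\to z_j$ as $m\to\infty$, and let $(u,v)$ run along the closed polygon with these vertices. On its $j$-th side write
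$$\frac vu-w_j=\frac{v-w_ju}{u}.$$
The numerator moves along a segment which misses $0$, so its argument changes by less than $\pi$. The denominator stays in a convex set which misses $0$, so the changes of its argument along all sides add up to $0$. Hence
$$\sum_{j=1}^n\bigl(\alpha_{w_j}(v_{j+1}/u_{j+1})-\alpha_{w_j}(v_j/u_j)\bigr)<n\pi,$$
and \eqref{cyc} follows in the limit.

(c $\Rightarrow$ a) Apply Lemma \ref{potential} to the graph on $X$ which has, for every $w\in\CC\setminus X$, an edge from $z$ to $z'$ of weight $\angle(z,z';w)-\pi$. Since the angle is antisymmetric in $z,z'$, we obtain $a\colon X\to\RR$ with
\begin{equation}\label{phase}
|\angle(z,z';w)-a(z')+a(z)|\leq\pi\qquad(z,z'\in X,\ w\in\CC\setminus X).
\end{equation}
By the maximum principle in $w$, the inequality is always strict. On $\ell^2(X)$ define
$$A=\diag\bigl(e^{-ia(z)}\bigr)_{z\in X},\qquad B=\diag\bigl(ze^{-ia(z)}\bigr)_{z\in X}.$$
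The basis vectors show that $X\subset W(\lambda A-B)$. If $w\notin X$, then the numbers $e^{-ia(z)}(z-w)$ are nonzero and their arguments $\alpha_w(z)-a(z)$ differ pairwise by less than $\pi$. So they lie in a closed half-plane bounded by a line through $0$, and at most one of its two boundary rays contains any of them. Therefore $\sum_z|x_z|^2e^{-ia(z)}(z-w)\ne0$ for every $x\neq0$, that is, $w\notin W(\lambda A-B)$.
\end{proof}

\begin{remark}
If we keep only the diagonal entries indexed by a countable dense subset of $X$, we get a pencil on a separable space whose numerical range has closure $X$.
\end{remark}

\section{Linear pencils with the numerical range equal to a Jordan domain}\label{jordan}

By \emph{a closed Jordan domain} we mean a Jordan curve in $\CC$ together with its inside. This is the typical shape.

\begin{proposition}
Let $A,B$ be matrices such that $\re A$, $\im A$, $\re B$, $\im B$ are linearly independent. If $X=W(\lambda A-B)$ is nonempty and bounded, then it is a closed Jordan domain.
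\end{proposition}

\begin{proof}
The convex cone generated by the set $K$ of Lemma \ref{lift} spans $\CC^2$ over $\RR$, so its interior is dense in it. The map $v/u$ takes this interior onto an open connected set which is dense in $X$. Thus no point disconnects $X$. Also, $X$ is locally connected as a continuous image of $K$. Hence the Riemann map of the unit disc onto $\widehat\CC\setminus X$ extends continuously to the closed disc \cite[Theorem 2.1]{Pom}. Suppose that two boundary points have the same image. Then the images of the two radii form a Jordan curve which meets $X$ in one point. There are points of $X$ on both sides of it, since the map is constant on no boundary arc. This is a contradiction, so the extension is injective.
\end{proof}

Let $X$ be a closed Jordan domain. Parametrize $\partial X$ counterclockwise by a continuous $1$-periodic function $z(t)$ which is injective on $[0,1)$. Let $\varphi(s,t)$ be a continuous argument of $z(t)-z(s)$ on the strip $s<t<s+1$. Then
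\begin{equation}\label{turn}
\varphi(t,s+1)=\varphi(s,t)+\pi.
\end{equation}
Indeed, the difference is a constant odd multiple of $\pi$. It does not change under an isotopy of the curve, so by the Schoenflies theorem it can be computed on a circle.

We call $\partial X$ \emph{regulated} if for every $r$ the function $\varphi(s,t)$ has a finite limit $\tau_+(r)$ as $s,t\downarrow r$ and a finite limit $\tau_-(r)$ as $s,t\uparrow r$. Such a curve is a finite union of Lipschitz graphs. Both $\tau_+(t)$ and $\tau_-(t)$ tend to $\tau_+(r)$ as $t\downarrow r$, and to $\tau_-(r)$ as $t\uparrow r$. Hence $\tau_+=\tau_-$ outside a countable set. We call the points of equality \emph{regular} and denote the common value by $\tau$. For regular $s<t<s+1$ put
$$\vartheta(s,t)=\tau(s)+\tau(t)-2\varphi(s,t).$$
By \eqref{turn} we have $\tau(s+1)=\tau(s)+2\pi$ and $\vartheta(t,s+1)=\vartheta(s,t)$.

Geometrically, draw the circle through $z(t)$ which is tangent to $\partial X$ at $z(s)$. Then $\vartheta(s,t)$ is the angle at which it meets $\partial X$ at $z(t)$. This M\"obius invariant is the \emph{conformal angle} of Doyle and Schramm, known from the theory of knot energies (see \cite{LO}). We define \emph{the total conformal angle} by
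$$V(X)=\sup\ \frac1k\sum_{j=1}^n|\vartheta(t_{j-1},t_j)|.$$
The supremum is over all integers $k\geq1$ and all regular points $t_0<t_1<\dots<t_n=t_0+k$ with $t_j-t_{j-1}<1$. If $\partial X$ is not regulated, we put $V(X)=\infty$.

\begin{lemma}\label{measure}
Let $\partial X$ be regulated and $0\leq v<\infty$. Then $V(X)\leq v$ if and only if there is a real function $\mu$ on the regular points such that
\begin{equation}\label{mu}
\mu(s+1)=\mu(s)+v,\qquad|\vartheta(s,t)|\leq\mu(t)-\mu(s)\quad(s<t<s+1).
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{mu} gives $V(X)\leq v$. Conversely, join $s$ to $t$ by an edge of weight $|\vartheta(s,t)|$ if $s<t<s+1$, and join $s$ to $s\pm1$ by an edge of weight $\pm v$. By periodicity, the edges of the first kind in a closed walk can be translated to form a chain from some $t_0$ to $t_0+k$. The other edges then have total weight $-kv$. So Lemma \ref{potential} applies.
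\end{proof}

Suppose that \eqref{mu} holds with $v=2\pi$, and put
\begin{equation}\label{ab}
a=\tfrac12(\tau-\mu),\qquad b=\tfrac12(\tau+\mu),\qquad\psi(s,t)=\varphi(s,t)-a(t)-b(s).
\end{equation}
Then $a$ is $1$-periodic, $b(s+1)=b(s)+2\pi$, and
\begin{equation}\label{psi}
2\psi(s,t)=\mu(t)-\mu(s)-\vartheta(s,t),\qquad 2\pi-2\psi(s,t)=\mu(s+1)-\mu(t)+\vartheta(t,s+1).
\end{equation}
In particular $0\leq\psi\leq\pi$.

\begin{theorem}\label{main}
A closed Jordan domain $X$ is the numerical range of an operator pencil, or equivalently a Hausdorff limit of numerical ranges of matrix pencils, if and only if $V(X)\leq2\pi$.
\end{theorem}

\begin{proof}
First we allow observers on the boundary. For $w\notin\inter X$ and $z,z'\in X\setminus\{w\}$, let $\angle(z,z';w)$ be the change of $\arg(\,\cdot-w)$ along a path from $z$ to $z'$ in $X\setminus\{w\}$. By the Schoenflies theorem this set is simply connected and $X$ is locally path connected. So the angle is well defined and jointly continuous. For $t,t'\in(s,s+1)$ we have
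\begin{equation}\label{bd}
\angle(z(t),z(t');z(s))=\varphi(s,t')-\varphi(s,t).
\end{equation}

($\Rightarrow$) By Theorem \ref{mean} and its proof there is a function $a$ satisfying \eqref{phase}. We write $a(t)$ for $a(z(t))$. Letting $w\to z(s)$ and using \eqref{bd}, we see that $t\mapsto\varphi(s,t)-a(t)$ has oscillation at most $\pi$ on $(s,s+1)$. Let $b(s)$ be its infimum. Then $b(s+1)=b(s)+2\pi$ and
$$0\leq\varphi(s,t)-a(t)-b(s)\leq\pi.$$
Apply the right inequality to the pair $(t,s+1)$. By \eqref{turn},
$$a(t)+b(s)\leq\varphi(s,t)\leq a(s)+b(t).$$
With $\tau_0=a+b$ and $\mu_0=b-a$ this reads
\begin{equation}\label{key}
|\tau_0(s)+\tau_0(t)-2\varphi(s,t)|\leq\mu_0(t)-\mu_0(s)\qquad(s<t<s+1).
\end{equation}
So $\mu_0$ is nondecreasing. For $r<s,s'<t<r+1$ we get
$$|\tau_0(s)-\tau_0(s')|\leq2|\varphi(s,t)-\varphi(s',t)|+2\bigl(\mu_0(t)-\mu_0(r+)\bigr).$$
Letting first $s,s'\downarrow r$ and then $t\downarrow r$, we find that $\tau_0(r+)$ exists and is finite. Now \eqref{key} shows that $\varphi(s,t)\to\tau_0(r+)$ as $s,t\downarrow r$. The same argument works on the left, so $\partial X$ is regulated. Taking right limits in \eqref{key} gives \eqref{mu} with $\mu(t)=\mu_0(t+)$ and $v=2\pi$.

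($\Leftarrow$) By Theorem \ref{mean} it is enough to prove \eqref{cyc}. Take $\mu$ from Lemma \ref{measure} with $v=2\pi$, and use the notation \eqref{ab}. Since $0\leq\psi\leq\pi$, formula \eqref{bd} gives
$$\angle(z(t),z(t');z(s))\leq\pi+a(t')-a(t)$$
for regular $s,t,t'$. As $a$ is periodic, \eqref{cyc} holds for regular boundary points $z_j,w_j$ with $w_j\neq z_j,z_{j+1}$. By continuity it holds for all boundary points with $w_j\neq z_j,z_{j+1}$.

Now let $z_j\in X$ and $w_j\notin X$ be arbitrary. The sum in \eqref{cyc} is harmonic in each $z_j$ near $X$, so we can move these points to $\partial X$, one at a time, without decreasing it. If then $z_j=z_{j+1}$, the $j$-th term is $0$ and we replace $w_j$ by any boundary point other than $z_j$. Otherwise we move $w_j$ along the circle in $\widehat\CC$ on which $\frac{z_{j+1}-w}{z_j-w}$ has constant modulus, in the direction of increasing argument. This circle separates $z_j$ from $z_{j+1}$, so it meets $X$. We stop at the first point of $X$, which is a boundary point different from $z_j$ and $z_{j+1}$. The sum has not decreased, and we are in the case already treated.
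\end{proof}

\begin{corollary}\label{polygon}
Let a closed Jordan domain $X$ of diameter $D$ be the numerical range of a matrix or operator pencil. Then $\partial X$ has length at most $96D$, and
$$\sum_{0\leq r<1}|\tau_+(r)-\tau_-(r)|\leq2\pi.$$
In particular, a simple polygon is the numerical range of a pencil if and only if it is convex.
\end{corollary}

\begin{proof}
Parametrize $\partial X$ proportionally to arc length and take $\mu$ as in \eqref{mu} with $v=2\pi$. A period splits into at most six intervals on which $\mu$ has oscillation at most $\pi/3$. In one of them fix a regular point $s$, and put $\zeta(t)=e^{i\tau(s)}/(z(s)-z(t))$ and $\xi=\re\zeta$. For almost all $t$ the argument of $\zeta'(t)$ is the conformal angle between $s$ and $t$. So on this interval $|\zeta'|\leq2\xi'$, and
$$|z'|=\frac{|\zeta'|}{|\zeta|^2}\leq\frac{2\xi'}{\max(D^{-1},|\xi|)^2}.$$
The integral on each side of $s$ is at most $8D$, which gives the first claim.

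Letting $t\downarrow r$ and then $s\uparrow r$ in \eqref{mu}, we get $|\tau_+(r)-\tau_-(r)|\leq\mu(r+)-\mu(r-)$. This gives the second claim. The signed turning angles of a polygon add up to $2\pi$, so none of them can be negative. Conversely, a convex polygon is the numerical range of a diagonal matrix.
\end{proof}

On the other hand, a smooth boundary may have arbitrarily many dents.

\begin{example}
Let $1<c<2$ and let $X_n$ be the image of the closed unit disc under $f(\zeta)=\zeta+c\zeta^n/n^2$. For large $n$ the set $X_n$ is the numerical range of an operator pencil, although the curvature of $\partial X_n$ is negative on $n-1$ separate arcs.
\end{example}

\begin{proof}
For $n\geq2$ the map $f$ is injective on the closed disc, since $\re f'>0$ there. The curvature at $f(e^{is})$ is $1+c\cos(n-1)s+O(1/n)$. We use the $2\pi$-periodic parameter $s$, and write $1+u_1$, $1+u_2$, $1+u$ for $f'(e^{is})$, $f'(e^{it})$ and the divided difference of $f$ at these two points. Then $u,u_j=O(1/n)$ and $|u_j-u|\leq c(t-s)/2$. Hence
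$$\vartheta(s,t)=\im\log\frac{(1+u_1)(1+u_2)}{(1+u)^2}=\im(u_1+u_2-2u)+O\Bigl(\frac{t-s}n\Bigr).$$
With $h=(t-s)/2$ we have
$$|u_1+u_2-2u|=\frac{2c}{n^2}\Bigl|\sum_{j=0}^{n-1}\bigl(\cos(n-1)h-\cos(n-1-2j)h\bigr)\Bigr|\leq\frac{4ch}{n^2}\sum_{j=0}^{n-1}\min(j,n-1-j)\leq ch.$$
Thus $V(X_n)\leq\pi c+O(1/n)<2\pi$ for large $n$.
\end{proof}

\section{Matrix pencils with a prescribed algebraic boundary}\label{algebraic}

The numerical range of a matrix polynomial is a semialgebraic set. We call a nonempty compact set $X\subset\CC$ \emph{an algebraic domain} if it is the closure of its interior, $\partial X$ is a finite union of disjoint Jordan curves, and some real polynomial $f$ in $\re z,\im z$ satisfies $f=0$ and $\nabla f\neq0$ on $\partial X$. Even a convex algebraic domain need not come from a single matrix.

\begin{example}\label{tv}
The set $\{x+iy:x^4+y^4\leq1\}$ is not equal to $W(T)$ for any matrix $T$.
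\end{example}

\begin{proof}
Its support function is $(|\cos\theta|^{4/3}+|\sin\theta|^{4/3})^{3/4}$. The support function of $W(T)$ is the largest eigenvalue of $\re(e^{-i\theta}T)$, which by Rellich's theorem is the maximum of finitely many real analytic functions. The two cannot agree near $\theta=0$.
\end{proof}

We shall see that this obstruction disappears for pencils. The matrices will be coefficient matrices of Hermitian kernels on a compact connected Riemann surface $\cR$. For a holomorphic line bundle $\cL$ on $\cR$, let $\sigma$ be a column whose entries form a basis of the space $H^0(\cL)$ of sections. Denote by $\cK(\cL)$ the real space of kernels
$$k(s,t)=\sigma(t)^*H\sigma(s),\qquad H=H^*.$$
The matrix $H$ is determined by $k$. After a smooth Hermitian metric on $\cL$ is chosen, $k(s,s)$ is a real function, and its sign does not depend on the metric. For $r\in\cR$, the kernels with $k(r,\cdot)=0$, that is, with $H\sigma(r)=0$, form a copy of $\cK(\cL(-r))$.

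We call $\cL$ \emph{large} if its degree exceeds twice the genus of $\cR$. In this case $\sigma$ embeds $\cR$ in a projective space. We call $k$ \emph{definite} if $\cL$ is large and $H>0$. We use two classical theorems.
\begin{itemize}
\item (Mumford \cite[Theorem 6]{Mum}) If $\cL$ and $\cL'$ are large, then products of their sections span $H^0(\cL\otimes\cL')$.
\item (Quillen \cite{Qui}, see also \cite{CD}) Let $h(x,\bar x)$ be a real-valued polynomial, homogeneous of the same degree in $x$ and in $\bar x$, which is positive for $x\neq0$. Then for all large $N$ the coefficient matrix of $\|x\|^{2N}h$ is positive definite.
\end{itemize}

\begin{lemma}\label{kernels}
\begin{enumerate}[label=\alph*)]
\item A product of definite kernels is definite.
\item If $k(s,s)>0$ for all $s$, then $mk$ is definite for some definite kernel $m$.
\item The functions $m(s,s)/w(s,s)$, where $m,w$ belong to the same space $\cK(\cL)$, $w$ is definite and $\cL$ varies, are dense in $C(\cR,\RR)$.
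\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Mumford's theorem. The functions in (c) form an algebra which contains the constants and separates points, so the Stone--Weierstrass theorem applies.

In (b) we may assume that $\cL$ is large, after multiplying $k$ by a definite kernel. The image of $\sigma$ is the common zero set of some forms $f_i$ of one degree $e$. For large $C$ the polynomial $\|x\|^{2e-2}x^*Hx+C\sum|f_i(x)|^2$ is positive for $x\neq0$. Apply Quillen's theorem and restrict to the curve. The monomials of degree $N+e$ in $\sigma$ span $H^0(\cL^{N+e})$, so $(\sigma(t)^*\sigma(s))^{N+e-1}k(s,t)$ is definite.
\end{proof}

The next proposition replaces a continuous family of scalar polynomials by one matrix polynomial, without moving the prescribed zeros. Steps 2 and 3 of its proof use Bezoutian kernels, Stone--Weierstrass approximation and Quillen's theorem. The same scheme appears in the proof of the generalized Lax conjecture for strictly hyperbolic polynomials reported by Kummer and Netzer \cite{KN}. In our setting no hyperbolic polynomial is given, and a suitable curve has to be constructed first.

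\begin{proposition}\label{finite}
Let $\Gamma$ be the boundary of an algebraic domain and $d\geq1$. Let $\nu\colon\Gamma\to\CC\setminus\{0\}$ be smooth, and let $p_t$, $t\in\Gamma$, be a continuous family of scalar polynomials of degree at most $d$. Assume that, for some $c>0$,
\begin{equation}\label{cert}
p_t(t)=0,\qquad\re\bigl(\nu(s)p_t(s)\bigr)\geq c|s-t|^2\qquad(s,t\in\Gamma).
\end{equation}
Then there are a continuous function $\tilde\nu$ and a continuous family $\tilde p_t$, uniformly as close to $\nu$ and $p_t$ as we wish, and a matrix polynomial $P$ of degree at most $d$, such that
\begin{enumerate}[label=\alph*)]
\item $\re(\tilde\nu(s)P(s))\geq0$ for all $s\in\Gamma$;
\item the coefficients of $P$ have no common isotropic vector;
\item for every $t\in\Gamma$ we have $\tilde p_t(t)=0$ and $\tilde p_t(\lambda)=v_t^*P(\lambda)v_t$ for some $v_t\neq0$.
\end{enumerate}
\end{proposition}

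\begin{proof}
Below $c$ denotes various positive constants. For $p=\sum_{j=0}^dc_j\lambda^j$ and $q\in\CC^{d+1}$ put $\langle p,q\rangle=\re\sum c_jq_j$. The polynomial $p_*=\int_\Gamma p_t\,|dt|$ satisfies $\re(\nu p_*)>0$ on $\Gamma$. We identify the real hyperplane $E=\{q:\langle p_*,q\rangle=1\}$ with $\RR^n$, where $n=2d+1$. Every real affine function on $E$ is $\langle p,\cdot\rangle$ for a unique $p$. Likewise every affine map $H\colon E\to\mathcal H(N)$ has the form
\begin{equation}\label{HP}
H(q)=\re\sum_{j=0}^dq_jA_j,
\end{equation}
and so defines a matrix polynomial $P(\lambda)=\sum A_j\lambda^j$.

For $s\in\Gamma$ and $\beta$ in a small interval about $0$, let $y(s,\beta)\in E$ be the positive multiple of $e^{i\beta}\nu(s)(1,s,\dots,s^d)$ which lies in $E$. The map $y$ is a smooth embedding onto a surface $S$. The following $n-2$ real homogeneous polynomials vanish on $S$:
$$|q_0|^{2\deg f}f(q_1/q_0),\qquad\re(q_jq_0^{j-1}-q_1^j),\quad\im(q_jq_0^{j-1}-q_1^j)\quad(2\leq j\leq d).$$
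On $S$ their differentials are independent and annihilate the radial direction. Hence their restrictions $F_1,\dots,F_{n-2}$ to $E$ have independent gradients on $S$.

We call an affine function \emph{tangent at} $y_0\in S$ if it vanishes on the affine tangent plane of $S$ at $y_0$. If $\langle p,\cdot\rangle$ is tangent at $y(t,\beta)$, then its value and its derivative in $\beta$ show that $p(t)=0$. By \eqref{cert}, the function $\ell_t=\langle p_t,\cdot\rangle$ vanishes on $y(t,\cdot)$ and satisfies $\ell_t(y(s,0))\geq c|s-t|^2$. So it is tangent at $y(t,0)$, and
\begin{equation}\label{ell}
\ell_t(q)=\sum_{j=1}^{n-2}\kappa_j(t)\,\nabla F_j(y(t,0))\cdot(q-y(t,0))
\end{equation}
with continuous real $\kappa_j$. The dot always denotes the bilinear product.

\smallskip\noindent\textbf{Step 1: an algebraic curve on $S$.}
Choose affine functions $h_t$, continuous in $t$, such that $h_t\circ y$ has value $0$ and gradient $(0,1)$ at $(t,0)$. Then $h_t(y(s,0))=O(|s-t|^2)$. So for large $C$ the function
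$$g_t(q)=C\ell_t(q)+h_t(q)-|q-y(t,0)|^2$$
is positive at $y(s,0)$ whenever $s\neq t$. We write $g_t(q)=L_t(q)-q\cdot q$ with $L_t$ affine. The function $g=\min_tg_t$ is concave. At $y(s,0)$ the minimum is attained only for $t=s$. Hence $g$ is differentiable there, and $g\circ y$ has value $0$ and gradient $(0,1)$ on $\Gamma\times\{0\}$.

Let $t_1,t_2,\dots$ be dense in $\Gamma$. The Hermitian matrices with a multiple eigenvalue form a finite union of manifolds of codimension at least $3$, while $\dim S=2$. So there is $D_N\in\mathcal H(N)$ with $\|D_N\|\leq1/N$ such that
$$M_N(q)=\diag\bigl(L_{t_1}(q),\dots,L_{t_N}(q)\bigr)+D_N-(q\cdot q)I$$
has simple eigenvalues for all $q\in S$. Its least eigenvalue $G_N$ is concave, is smooth near $S$, and tends to $g$ locally uniformly. If $q_N\in S$ tend to $y(s,0)$, possibly along a subsequence, then the vectors $\nabla G_N(q_N)$ are bounded and each of their limit points is a supergradient of $g$ at $y(s,0)$. Thus they tend to $\nabla g(y(s,0))$. By compactness, $\partial_\beta(G_N\circ y)\geq1/2$ on a fixed band about $\Gamma\times\{0\}$ for all large $N$. The implicit function theorem now gives smooth functions $\beta_N$ such that
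$$G_N(y(s,\beta_N(s)))=0,\qquad\beta_N\to0\ \text{ in }C^1(\Gamma).$$

Put $\gamma(s)=y(s,\beta_N(s))$, and define $\ell'_t$ by \eqref{ell} with $\gamma(t)$ in place of $y(t,0)$. Since $F_j$ vanishes on $S$, Taylor's formula with $\Delta=\gamma(s)-\gamma(t)$ gives
$$\nabla F_j(\gamma(t))\cdot\Delta=-\int_0^1(1-u)\,D^2F_j(\gamma(t)+u\Delta)[\Delta,\Delta]\,du.$$
By the $C^1$ convergence, $\ell'_t(\gamma(s))/|s-t|^2$ tends to $\ell_t(y(s,0))/|s-t|^2$ uniformly for $s\neq t$. We fix a large $N$ and write $M=M_N$. Then $\ell_t'$ is close to $\ell_t$, and
\begin{equation}\label{step1}
M(\gamma(s))\geq0,\qquad\ell'_t(\gamma(s))\geq c|s-t|^2\qquad(s,t\in\Gamma).
\end{equation}
The polynomial $F_0=\det M$ vanishes on $\gamma(\Gamma)$, and $\partial_\beta(F_0\circ y)\neq0$ there. So the gradients of $F_0,F_1,\dots,F_{n-2}$ are independent on $\gamma(\Gamma)$. Near this set their common zeros in the complexification $\CC^n$ of $\RR^n$ form a nonsingular complex curve.

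\smallskip\noindent\textbf{Step 2: kernels on this curve.}
Fix a component $\Gamma_0$ of $\Gamma$. The set $\gamma(\Gamma_0)$ lies on exactly one irreducible component of the complex zero set. Let $\cR$ be the normalization of its projective closure, and let $\zeta=(\zeta_1,\dots,\zeta_n)$ be the coordinates, which are meromorphic on $\cR$. The points $r\in\Gamma$ for which $\gamma(r)$ lies on this component form a union $\Gamma'$ of components of $\Gamma$. Each such $\gamma(r)$ has exactly one preimage in $\cR$, at which $\zeta$ is an immersion. We denote the preimage by $r$ as well. The function
$$\delta(s,r)=\frac{|\zeta(s)-\gamma(r)|^2}{1+|\zeta(s)|^2}$$
is continuous on $\cR\times\Gamma$ and vanishes only for $s=r\in\Gamma'$.

Consider kernels $k(s,t;q)\in\cK(\cL)$ which depend affinely on $q\in\RR^n$. We call $k$ \emph{adapted} if $k(r,\cdot\,;\gamma(r))=0$ for all $r\in\Gamma'$. By Hermitian symmetry $k(\cdot\,,r;\gamma(r))=0$ too. So, in a local coordinate, $k(s,t;\gamma(r))$ is the product of $(s-r)\overline{(t-r)}$ and a continuous function of $(s,t,r)$. Consequently
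$$U_k(s,r)=k(s,s;\gamma(r))/\delta(s,r)$$
extends continuously to $\cR\times\Gamma$. We call an adapted kernel \emph{positive} if $U_k>0$ everywhere.

Since $\det M(\zeta)=0$, there is a nonzero meromorphic column $x$ with $M(\zeta)x=0$. Removing its poles and common zeros, we regard it as a nowhere vanishing column of sections of a line bundle. Put
\begin{align*}
k_0(s,t;q)&=x(t)^*\Bigl(M(q)+\bigl((q-\zeta(s))\cdot(q-\overline{\zeta(t)})\bigr)I\Bigr)x(s),\\
k_j(s,t;q)&=\int_0^1\nabla F_j\bigl((1-u)\zeta(s)+u\overline{\zeta(t)}\bigr)\,du\cdot\Bigl(q-\frac{\zeta(s)+\overline{\zeta(t)}}2\Bigr),\qquad1\leq j\leq n-2.
\end{align*}
These expressions are Hermitian symmetric. They are affine in $q$, because the terms $q\cdot q$ in $k_0$ cancel. They vanish for $s=r$ and $q=\gamma(r)$: for $k_0$ this follows from $M(\gamma(r))x(r)=0$, while $k_j$ becomes $\frac12\bigl(F_j(\zeta(r))-F_j(\overline{\zeta(t)})\bigr)=0$.

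Write $\zeta_i=\eta_i/\eta_0$, where $\eta_0,\dots,\eta_n$ are sections of a line bundle with no common zero. To clear the poles, multiply $k_0$ by $\eta_0(s)\overline{\eta_0(t)}$ and the other $k_j$ by a high power of this kernel. Then multiply each of them by a definite kernel, so that all lie in one space $\cK(\cL)$. We keep the same names. All $k_j$ are now adapted. Moreover $k_0$ is positive, since $M(\gamma(r))\geq0$ and
$$|\eta_0(s)|^2|\gamma(r)-\zeta(s)|^2=\delta(s,r)\sum_{i=0}^n|\eta_i(s)|^2.$$

For $t\in\Gamma_0$ and $j\geq1$, the function $k_j(t,t;q)$ is a positive multiple of $\nabla F_j(\gamma(t))\cdot(q-\gamma(t))$. So there are $\chi_j\in C(\cR,\RR)$ with
$$\sum_{j\geq1}\chi_j(t)k_j(t,t;\cdot)=\ell'_t\qquad(t\in\Gamma_0).$$
By \eqref{step1} and continuity, $\sum_{j\geq1}\chi_j(s)U_{k_j}(s,r)\geq c$ on $\Gamma_0\times\Gamma$. Hence this sum is positive on $\Omega\times\Gamma$ for a neighbourhood $\Omega$ of $\Gamma_0$ in $\cR$. Take a continuous $\chi\colon\cR\to[0,1]$ supported in $\Omega$ and equal to $1$ on $\Gamma_0$. Then
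$$(1-\chi)U_{k_0}+\sum_{j\geq1}\chi\chi_jU_{k_j}>0\quad\text{on the compact set }\cR\times\Gamma.$$
By Lemma \ref{kernels}(c) we approximate $1-\chi$ by $\rho_0$ and $\chi\chi_j$ by $\rho_j$, where $\rho_j(s)=m_j(s,s)/w(s,s)$ with a common definite kernel $w$. Subtracting a small constant from $\rho_0$, we arrange that $\rho_0<0$ on $\Gamma_0$. If the approximation is good enough, the adapted kernel
$$k=\sum_{j\geq0}m_jk_j$$
is positive. For $t\in\Gamma_0$ put
\begin{equation}\label{tilde}
\tilde\ell_t=\sum_{j\geq1}\rho_j(t)k_j(t,t;\cdot)=\frac{k(t,t;\cdot)}{w(t,t)}+|\rho_0(t)|\,k_0(t,t;\cdot).
\end{equation}
This affine function is tangent at $\gamma(t)$, continuous in $t$, and close to $\ell'_t$.

\smallskip\noindent\textbf{Step 3: from kernels to matrices.}
Let $k'$ be either of the positive adapted kernels $k$ and $k_0$, with values in $\cK(\cL')$. We claim that there is a definite $m$ such that the matrix $H(q)$ of $mk'(\cdot,\cdot\,;q)$ satisfies
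\begin{equation}\label{null}
H(\gamma(r))\geq0\quad(r\in\Gamma),\qquad\ker H(\gamma(r))=\CC\sigma(r)\quad(r\in\Gamma').
\end{equation}

Fix $r\in\Gamma'$. Since $k'$ is positive, the kernel $k'(\cdot,\cdot\,;\gamma(r))$, viewed in $\cK(\cL'(-r))$, is positive on the whole diagonal. By Lemma \ref{kernels}(b), its product with some definite $m_r\in\cK(\cL_r)$ is definite in $\cK(\cL_r\otimes\cL'(-r))$. In $\cK(\cL_r\otimes\cL')$ the matrix of this product has one zero eigenvalue, and the others are positive. Now replace $\gamma(r)$ by $\gamma(r')$ with $r'$ near $r$, keeping $m_r$. The positive eigenvalues stay positive, and the remaining one is zero because $k'$ is adapted. Thus $m_rk'(\cdot,\cdot\,;\gamma(r'))$ is definite in $\cK(\cL_r\otimes\cL'(-r'))$.

For $r\notin\Gamma'$, Lemma \ref{kernels}(b) applies directly in $\cK(\cL')$, and definiteness persists near $r$. Cover $\Gamma$ by finitely many of these neighbourhoods and let $m$ be the product of the corresponding kernels $m_r$. Lemma \ref{kernels}(a) gives \eqref{null}.

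Finally, take the direct sum of the maps $H$ obtained from $k$ and from $k_0$, over all components $\Gamma_0$, and define $P$ by \eqref{HP}. Property (a) holds with $\tilde\nu=e^{i\beta_N}\nu$. A common isotropic vector would lie in the kernel of every semidefinite matrix $H(\gamma(r))$. By \eqref{null}, each of its blocks would be a multiple of $\sigma(r)$ for all $r$ in the corresponding $\Gamma_0$. Since $\sigma$ is an embedding, all blocks vanish, which proves (b). Define $\tilde p_t$ by $\langle\tilde p_t,\cdot\rangle=\tilde\ell_t$. Tangency gives $\tilde p_t(t)=0$. In each block, $\sigma(t)^*H(\cdot)\sigma(t)$ is a positive multiple of $k'(t,t;\cdot)$. So \eqref{tilde} yields a vector $v_t\neq0$, supported in two blocks, with $\tilde p_t=v_t^*Pv_t$.
\end{proof}

\begin{theorem}\label{matrix}
Let $X$ be a closed Jordan domain which is an algebraic domain. If $V(X)<2\pi$, then $X=W(\lambda A-B)$ for some matrices $A,B$. If $V(X)>2\pi$, then no such matrices exist.
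\end{theorem}

\begin{proof}
The second claim is contained in Theorem \ref{main}. Let $V(X)<2\pi$, and parametrize $\Gamma=\partial X$ proportionally to arc length. Then $\vartheta$ extends smoothly to the strip $s\leq t\leq s+1$ and vanishes for $t=s$. Therefore
$$|\vartheta(s+u,t+u)-\vartheta(s,t)|\leq C|u|(t-s).$$
Take the function from Lemma \ref{measure} with $v=V(X)$, convolve it with a smooth probability density of small support, and add $(2\pi-V(X))t$. We obtain a smooth $\mu$ and $\varepsilon>0$ with $\mu(s+1)=\mu(s)+2\pi$ and
$$|\vartheta(s,t)|+\varepsilon(t-s)\leq\mu(t)-\mu(s)\qquad(s<t<s+1).$$
With the notation \eqref{ab}, formulas \eqref{psi} give $2\psi\geq\varepsilon(t-s)$ and $2\pi-2\psi\geq\varepsilon(s+1-t)$. Put
$$\nu(z(s))=e^{-ib(s)},\qquad p_{z(t)}(\lambda)=-ie^{-ia(t)}(z(t)-\lambda).$$
Then
$$\re\bigl(\nu(z(s))\,p_{z(t)}(z(s))\bigr)=|z(t)-z(s)|\sin\psi(s,t)\geq c|z(t)-z(s)|^2.$$
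Proposition \ref{finite} with $d=1$ gives a matrix pencil $P$ with $\Gamma\subset W(P(\lambda))$. We may assume that $\tilde\nu$, like $\nu$, has winding number $-1$.

Let $x\neq0$. The polynomial $p=x^*Px$ is nonzero, has degree at most $1$, and satisfies $\re(\tilde\nu p)\geq0$ on $\Gamma$. If it had no zero in $X$, then $\tilde\nu p$ would be a loop with winding number $-1$ about $0$ lying in the closed right half-plane, which is impossible. So the only zero of $p$ is in $X$. Thus $\Gamma\subset W(P(\lambda))\subset X$. By Lemma \ref{lift} the complement of $W(P(\lambda))$ is connected, so $W(P(\lambda))=X$.
\end{proof}

\begin{corollary}
Every convex algebraic domain, in particular the set from Example \ref{tv}, is the numerical range of a matrix pencil.
\end{corollary}

\begin{proof}
The boundary is analytic, so it contains no segment. Hence $\tau(s)<\varphi(s,t)<\tau(t)$, that is, $|\vartheta(s,t)|<\tau(t)-\tau(s)$ for $s<t\leq s+1$. By Taylor's formula $\vartheta(s,t)=O((t-s)^2)$, so $|\vartheta(s,t)|\leq t-s$ for $t-s\leq h$, with some $h>0$. The function $\mu(t)=(1-\varepsilon)\tau(t)+\varepsilon t$ satisfies the inequality in \eqref{mu} for $t-s\leq h$ and all $\varepsilon\in(0,1)$. By compactness it does so for $t-s\geq h$ if $\varepsilon$ is small. Thus $V(X)\leq2\pi(1-\varepsilon)+\varepsilon<2\pi$.
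\end{proof}

\begin{remark}
The proof gives no bound on the size of $A$ and $B$. We do not decide exact realizability by finite matrices when $V(X)=2\pi$, or when $V(X)<2\pi$ and the algebraic boundary has singular points. Theorem \ref{main} covers these cases for operators and for limits of matrix pencils.
\end{remark}

\section{Matrix polynomials with a prescribed algebraic boundary}\label{poly}

By Theorem \ref{mean} and Corollary \ref{polygon}, no set sufficiently close to a given nonconvex polygon is the numerical range of a matrix pencil. For algebraic domains all such restrictions disappear when the degree is allowed to grow.

\begin{theorem}
Every algebraic domain $X$, not necessarily connected or simply connected, is the numerical range of a matrix polynomial.
\end{theorem}

\begin{proof}
Let $\Gamma=\partial X$. We start with an observation.

\smallskip
($*$) \emph{Let $Q$ be a polynomial with all zeros in $\inter X$, and let $p\neq0$ with $\deg p\leq\deg Q$. If $\re(\nu Q)>0$ and $\re(\nu p)\geq0$ on $\Gamma$ for some function $\nu$, then for $\varepsilon>0$ all zeros of $p+\varepsilon Q$ lie in $\inter X$, and all zeros of $p$ lie in $X$.}
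\smallskip

Indeed, $(p+\varepsilon Q)/Q$ omits $(-\infty,0]$ on $\Gamma$. By the argument principle $p+\varepsilon Q$ has $\deg Q$ zeros in $\inter X$. The claim about $p$ follows from Hurwitz's theorem.

Let $n(t)$ be the inner unit normal at $t\in\Gamma$. For small $\rho>0$ the point $\omega(t)=t+\rho n(t)$ lies in $\inter X$. Put $h_t(\lambda)=1/(\lambda-\omega(t))$. Since $\re\bigl((s-t)\overline{n(t)}\bigr)=O(|s-t|^2)$ on $\Gamma\times\Gamma$, for small $\rho$ we have
$$\re\bigl((s-t)h_t(s)\bigr)=\frac{|s-t|^2-\rho\re\bigl((s-t)\overline{n(t)}\bigr)}{|s-\omega(t)|^2}\geq c|s-t|^2.$$
Take a partition of unity $\phi_1,\dots,\phi_d$ on $\Gamma$ with small supports, and points $t_j$ in these supports. Let $\tilde h_t$ be the scalar multiple of $\sum_j\phi_j(t)h_{t_j}$ with $\tilde h_t(t)=h_t(t)$. The difference $\tilde h_t-h_t$ is uniformly small in $C^1(\Gamma)$ and vanishes at $t$. So the last inequality holds for $\tilde h_t$ with a smaller $c$. Therefore \eqref{cert} is satisfied by
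$$Q(\lambda)=\prod_{j=1}^d(\lambda-\omega(t_j)),\qquad\nu=1/Q,\qquad p_t(\lambda)=(\lambda-t)\tilde h_t(\lambda)Q(\lambda).$$
Note that $t$ is a simple zero of $p_t$. Apply Proposition \ref{finite} with an approximation so good that $\re(\tilde\nu Q)>0$ on $\Gamma$ and $t$ is a simple zero of $\tilde p_t$.

For $0\leq\varepsilon\leq\varepsilon_0$ the polynomial $\tilde p_t+\varepsilon Q$ has a zero $\xi(t,\varepsilon)$ which is continuous in $(t,\varepsilon)$ and satisfies $\xi(t,0)=t$. All these zeros belong to the numerical range of $P\oplus Q$. By ($*$), the cycle $\xi(\cdot,\varepsilon_0)$ lies in $\inter X$ and is homotopic to $\Gamma$ in $X$. So it has winding number $0$ about every point outside $X$, and hence about every point of some open neighbourhood $\Omega$ of $\Gamma$. The oriented boundary $\Gamma$ has winding number $1$ about the points of $\inter X$. Thus the homotopy $\xi$ passes through every point of $X\cap\Omega$.

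It remains to cover the compact set $X\setminus\Omega\subset\inter X$. Choose $r>0$ so small that
$$\re\Bigl(\tilde\nu(s)Q(s)\Bigl(1-\frac u{s-w}\Bigr)\Bigr)>0\qquad(s\in\Gamma,\ w\in X\setminus\Omega,\ |u|\leq2r).$$
Cover $X\setminus\Omega$ by discs of radius $r$ with centres $w_1,\dots,w_m\in X\setminus\Omega$. Put $R(\lambda)=\prod_j(\lambda-w_j)$ and
$$\widehat P(\lambda)=R(\lambda)\Bigl(P(\lambda)\oplus Q(\lambda)\oplus\bigoplus_{j=1}^m\ \bigoplus_{u^3=8r^3}Q(\lambda)\Bigl(1-\frac u{\lambda-w_j}\Bigr)\Bigr).$$
This is a matrix polynomial of degree $\deg(RQ)$. The triangle whose vertices are the cube roots of $8r^3$ contains the disc $|u|\leq r$. So for each such $u$, a convex combination of the three entries with index $j$ vanishes at $w_j+u$. Hence $X\subset W(\widehat P(\lambda))$.

Conversely, let $x\ne0$ and $p=x^*\widehat Px$. Then $\re(\tilde\nu p/R)\geq0$ on $\Gamma$. The inequality is strict if $x$ has a nonzero coordinate outside the block $P$. Otherwise $p\neq0$ by Proposition \ref{finite}(b). In both cases ($*$), applied to $RQ$ and $\tilde\nu/R$, shows that all zeros of $p$ lie in $X$. Therefore $W(\widehat P(\lambda))=X$.
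\end{proof}

\end{document}
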